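# Optimal Exponents for Global Min-Max Computation in α-Hölder Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global min-max problems are usually solved by nesting two searches, whose costs multiply. For an α-Hölder payoff with $n$ minimizing and $p$ maximizing variables, the BiDOO algorithm of Delage, Buffet and Dibangoye has complexity of order $\epsilon^{-(n+p)/\alpha}$. We give a randomized algorithm whose inner searches share their work and whose output is correct on every α-Hölder game. If the payoff is $C^\infty$, or definable in an o-minimal structure, the two costs add. Up to an arbitrarily small loss, $n+p$ is then replaced by $\max\{d_1,d_2\}$, where $d_1\le n$ and $d_2\le p$ are near-optimality dimensions. We also determine the optimal exponent when best responses lie on finitely many branches of any given smoothness $\beta\ge0$. The algorithm knows none of these parameters. When the number of branches is arbitrary, no deterministic algorithm improves on the exponent of the product.

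## 1 INTRODUCTION

Security strategies, robust designs and zero-sum Stackelberg equilibria all require a decision that performs well against the worst reply. Without convexity, local methods do not guarantee such a decision, and even finding an approximate stationary point can take exponentially many queries [2]. It is therefore natural to ask how cheap a global method can be.

Formally, given compact sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^p$, and evaluations of an α-Hölder payoff $f$, we want to solve
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$$
to accuracy $\epsilon$. Delage, Buffet and Dibangoye [6] do so by nesting two copies of Deterministic Optimistic Optimization (DOO) [11]. Their Theorem 4.3 bounds the cost by the product of two grid sizes, which is of order $\epsilon^{-(n+p)/\alpha}$. (The search depth printed there corresponds to $\alpha=1$.)

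Each of the two searches is well understood in isolation. Bachoc, Cesari and Gerchinovitz [1] characterized the cost of certified Lipschitz optimization through the sizes of the near-optimal sets. Zhao [15] removed the remaining logarithmic gap and showed that, given a margin in the Lipschitz constant, randomization gains only a constant factor. If the outer and inner problems have near-optimality dimensions $d_1$ and $d_2$, multiplying these costs gives $\epsilon^{-(d_1+d_2)/\alpha}$, up to logarithms. The tree search EXOTIC [10] replaces one search by a convex solver, and so needs convexity or concavity in one variable.

A *proof* of optimality is much shorter than this product. For a matrix, it consists of one full row and one entry in each other row [9]. A strict saddlepoint can indeed be found in linear time [5], but our games need not have a saddlepoint. The difficulty is to find a reply to every strategy without searching for each reply separately.

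We determine how far this can be done. Suppose that best responses can be chosen on finitely many unknown branches of smoothness $\beta$, with arbitrary jumps between branches. The case $\beta=0$ is no assumption at all. Set
$$E=\max_{0\le\lambda\le1}\Big[\lambda d_1+\min\{d_2,\;p(1-\beta\lambda)_+\}\Big].\tag{1}$$
For every $\eta>0$, one algorithm uses $O(\epsilon^{-e/\alpha-\eta})$ expected evaluations, with $e$ as follows.

| Games | $e$ | $e$ when $(d_1,d_2)=(n,p)$ |
|---|---|---|
| All | $d_1+d_2$ | $n+p$, as in [6] |
| Branches of smoothness $\beta$ | $E$ | $\max\{p,\;n+p(1-\beta)_+\}$ |
| Tame (for example $C^\infty$ or definable) | $\max\{d_1,d_2\}$ | $\max\{n,p\}$ |

Every exponent in the table is optimal. The last line includes the entropy-regularized games that motivate [6]. For $n=p$, its bound is essentially the square root of the BiDOO bound.

Several ingredients are borrowed. Threshold tests are classical in game search [12]. Our estimator is the sparse sampling of Kearns, Mansour and Ng [8]. Approximating a policy at several scales follows the idea of algorithmic chaining [3]. The polynomial approximation of tame sets comes from smooth parametrization [13, 14].

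Section 2 gives the definitions. Section 3 shows how inner searches can share evaluations. Section 4 presents the algorithm and the main result, Theorem 4.2, and Section 5 proves the lower bounds.

## 2 BACKGROUND

*Note:* All norms and balls are for $\|\cdot\|_\infty$, and $t_+=\max\{t,0\}$. We write $\mathcal N(S,r)$ for the least number of balls of radius $r$ that cover $S$. Implied constants may depend on $n,p\ge1$ and $\alpha\in(0,1]$, but never on $\epsilon$ or on the depth of a search.

### 2.1 Games and their regularity

**Definition 2.1 (Game).** A game consists of known nonempty compact sets $\mathcal X\subset[0,1]^n$ and $\mathcal Y\subset[0,1]^p$, and a payoff $f:\mathcal X\times\mathcal Y\to\mathbb R$ such that
$$|f(z)-f(z')|\le\|z-z'\|^\alpha.\tag{2}$$
Put $g(x)=\max_y f(x,y)$ and $v=\min_x g(x)$. An *$\epsilon$-solution* is a pair $(\hat x,a)$ with
$$a\le v\le g(\hat x)\le a+\epsilon.$$
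An algorithm is *certified* if, on every game and for all its random choices, any output it produces is an $\epsilon$-solution. Its *cost* is its number of evaluations of $f$.

Other bounded domains and other Hölder constants reduce to this case by rescaling. The function $g$ also satisfies (2), as a maximum of functions that do. We assume $\epsilon\le1$.

**Definition 2.2 (Dimensions).** For $r>0$, let
$$\mathcal X(r)=\{x:g(x)\le v+r^\alpha\},\qquad \mathcal Y(x,r)=\{y:f(x,y)\ge g(x)-r^\alpha\}.$$
A game has *dimensions* $(d_1,d_2)\in[0,n]\times[0,p]$, with constant $A$, if for all $r\in(0,1]$ and all $x\in\mathcal X(r)$,
$$\mathcal N(\mathcal X(r),r)\le Ar^{-d_1},\qquad \mathcal N(\mathcal Y(x,r),r)\le Ar^{-d_2}.$$

For $\beta>0$, let $q$ be the largest integer smaller than $\beta$. Let $\Sigma(\beta,A)$ be the set of maps $[0,1]^n\to\mathbb R^p$ whose derivatives of orders $0,\dots,q$ are bounded by $A$, and whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant $A$. Let $\Sigma(0,A)$ contain all maps bounded by $A$, continuous or not.

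**Definition 2.3 (Branches).** The class $\mathcal G(d_1,d_2,\beta;m,A)$ consists of the games that have dimensions $(d_1,d_2)$ with constant $A$ and admit maps $\phi_1,\dots,\phi_m\in\Sigma(\beta,A)$ with the following property. For every $x\in\mathcal X$, some $\phi_j(x)$ belongs to $\arg\max_{y\in\mathcal Y}f(x,y)$.

Every game belongs to $\mathcal G(n,p,0;1,2^{n+p})$.

**Definition 2.4 (Tame game).** A game is *tame* if, for every integer $q\ge1$, the graph of $f$ is the union of the images of finitely many continuous maps $[0,1]^{n+p}\to\mathbb R^{n+p+1}$ that are $C^q$ in the open cube, with bounded derivatives up to order $q$.

**Example 2.5.** A game whose payoff is $C^\infty$ in a neighborhood of a product of cubes or simplices is tame, because a simplex is a polynomial image of a cube.

A game whose payoff is definable in an o-minimal expansion of the real field is also tame. Indeed, Pila and Wilkie [13, Theorem 2.3] prove that, for every $q$, a bounded definable set of dimension $k$ is the union of the images of finitely many $C^q$ maps on $(0,1)^k$ with bounded derivatives up to order $q$. Apply this to the graph of $f$, and add dummy variables if $k<n+p$. The maps are Lipschitz and the graph is closed, so they extend to the closed cube with values in the graph.

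The real field with restricted analytic functions and the exponential is o-minimal [7]. Thus, on semialgebraic strategy sets, every α-Hölder payoff given by a finite formula in polynomials, $\exp$, $\log$, real powers, maxima and minima is tame.

### 2.2 Cells

Let $r_h=2^{-h}$. Take nested partitions of the unit cube into dyadic cubes of side $r_h$. Their nonempty intersections with $\mathcal X$, or with $\mathcal Y$, are the *cells of depth $h$*. As in DOO, each cell has a fixed *representative* point in it. Let $G_h$ be the set of representatives of the depth-$h$ cells of $\mathcal Y$.

We also call a strategy $x$ a *row*. A *good reply* to $x$ at depth $h$ is a point $y\in G_h$ with
$$f(x,y)\ge g(x)-2r_h^\alpha.$$
The representative of a cell containing a best response is a good reply.

**Remark 2.6.** Let the game have dimensions $(d_1,d_2)$ and let $r=7^{1/\alpha}r_h$. Then $\mathcal X(r)$ meets $O(2^{hd_1})$ cells of depth $h$. For $x\in\mathcal X(r)$, the set $\mathcal Y(x,r)$ meets $O(2^{hd_2})$ such cells. If $r\le1$, this holds because a ball of radius $r$ meets $O(1)$ cells. If $r>1$, then $h$ is bounded.

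## 3 SHARING THE INNER SEARCHES

Fix a threshold $t$ and a depth $h$. The *witnesses* of a row $x$ form the set
$$W^+(x)=\{y\in G_h:f(x,y)\ge t+r_h^\alpha\}.$$
One witness proves that $g\ge t$ on the whole depth-$h$ cell of $x$. Testing a proposed witness costs one evaluation.

### 3.1 Searching one row

The following variant of DOO returns a set of witnesses, denoted $W(x)$.

> **Algorithm 1: Reply$(x,t,h)$**
>
> Initially the depth-0 cell of $\mathcal Y$ is live. For $i=0,\dots,h$:
> 1. Evaluate $f(x,\cdot)$ at the representatives of the live cells. Let $f_i$ be the largest value.
> 2. Keep the cells whose value is at least $f_i-3r_i^\alpha$.
> 3. If $f_i\ge t+5r_i^\alpha$, return the points of $G_h$ that lie in kept cells.
> 4. Otherwise, the children of the kept cells become the live cells.
>
> If the loop ends, return $\emptyset$.

**Lemma 3.1.**

1. $W(x)\subset W^+(x)$.
2. If $W(x)\ne\emptyset$, it contains every good reply to $x$. If $W(x)=\emptyset$, then $g(x)<t+6r_h^\alpha$.
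3. If the game has dimensions $(d_1,d_2)$ and $t\le v+r_h^\alpha$, the cost is $O((h+1)2^{hd_2})$ for every $x\in\mathcal X$.

*Proof.* Suppose that $f(x,y)\ge g(x)-2r_h^\alpha$. The representative of the depth-$i$ cell of $y$ has value at least $g(x)-3r_i^\alpha\ge f_i-3r_i^\alpha$. By induction, this cell is kept at every depth reached. Taking $y$ to be a best response gives
$$g(x)-r_i^\alpha\le f_i\le g(x).\tag{3}$$

A set returned in Step 3 therefore contains all good replies, and is nonempty. Its points have value at least $f_i-4r_i^\alpha\ge t+r_h^\alpha$. If there is no return at depth $i$, then (3) gives $g(x)<t+6r_i^\alpha$. This proves the first two claims.

For the third, suppose that there is no return at depth $i$. Then $g(x)<v+7r_i^\alpha$, and the kept representatives have value at least $g(x)-4r_i^\alpha$. By Remark 2.6, only $O(2^{id_2})$ cells are kept. Each has at most $2^p$ children. Sum over $i$. □

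### 3.2 Searching many rows

It is tempting to find one witness and follow it to neighboring rows. However, a row may have many witnesses that lie on no regular branch. We will instead choose where to search by estimating how many rows each choice will eventually settle.

Let $U$ be a finite nonempty set of rows and let $K\ge1$. Let $\mathcal P_1,\dots,\mathcal P_{K+1}$ be partitions of $U$, each refining the previous one, with $\mathcal P_{K+1}$ consisting of singletons. Put $N_k=|\mathcal P_k|$. Blocks at different levels are regarded as distinct, even if they are equal as sets.

A *window* is a map $T$ that sends each row to a subset of $G_h$. For $k\le K$, fix a finite nonempty family $\mathcal T_k$ of windows satisfying $|T(x)|\le w_k$. Put $\Pi=\prod_k|\mathcal T_k|$.

A *guide* assigns a window of $\mathcal T_k$ to each block of level $k\le K$. It *serves* $x$ if
$$W(x)\cap T_1(x)\cap\dots\cap T_K(x)\ne\emptyset,$$
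where $T_k$ is the window assigned to the level-$k$ block of $x$.

Write $T_{1:k}=(T_1,\dots,T_k)$. For $S\in\{W,W^+\}$, define at level $K+1$
$$V^S(\{x\};T_{1:K})=\mathbf 1\big[S(x)\cap T_1(x)\cap\dots\cap T_K(x)\neq\emptyset\big].$$
For $B\in\mathcal P_k$ with $k\le K$, define
$$Q^S(B;T_{1:k})=\sum_{\substack{B'\in\mathcal P_{k+1}\\B'\subset B}}\frac{|B'|}{|B|}V^S(B';T_{1:k}),\qquad V^S(B;T_{1:k-1})=\max_{T_k\in\mathcal T_k}Q^S(B;T_{1:k}).\tag{4}$$

We estimate these values by sparse sampling [8]. A *sample tree* of width $\ell$ has its root labeled by a given block. Each node labeled by a block $B$ of level $k\le K$ receives $\ell$ children. Their labels are independent blocks $B'\subset B$ of level $k+1$, drawn with probabilities $|B'|/|B|$. Define $\hat Q^S$ and $\hat V^S$ on this tree by the same recursion, replacing the weighted sum in (4) by the average over children.

> **Algorithm 2: Sweep$(U,\ell)$**
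>
> 1. For $k=1,\dots,K$ and each $B\in\mathcal P_k$:
>    - Let $T_{1:k-1}$ be the windows already chosen for the ancestors of $B$.
>    - Take $S=W$ if $k=1$, and $S=W^+$ otherwise.
>    - Draw a fresh sample tree of width $\ell$ rooted at $B$.
>    - Choose for $B$ a window $T_k\in\mathcal T_k$ that maximizes $\hat Q^S(B;T_{1:k})$.
> 2. For each $x\in U$, test all points of its last window $T_K(x)$.
> 3. Return the rows for which Step 2 found a witness.

**Lemma 3.2 (Sharing).** Suppose that computing $W(x)$ costs at most $M$ for each $x\in U$. Then Sweep costs at most
$$\ell^K\Big(N_1M+\sum_{k=1}^K N_{k+1}w_k\Big).\tag{5}$$
Suppose also that some guide serves at least $\theta|U|$ rows, and let $\zeta>0$. Then Sweep returns at least $(\theta-2K^2\zeta)|U|$ rows, except with probability at most
$$2K^2|U|\,\ell^K\,\Pi\,\exp(-2\ell\zeta^2).\tag{6}$$

*Proof.* A sample tree has at most $\ell^K$ leaves. For a root of level 1, we compute $W(x)$ at each leaf. For a root of level $k\ge2$, the window $T_{k-1}$ is already fixed. The leaf values then depend on $W^+(x)$ only through $W^+(x)\cap T_{k-1}(x)$, which costs at most $w_{k-1}$ evaluations. Step 2 costs at most $N_{K+1}w_K$. This proves (5).

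There are at most $K|U|$ sample trees, each with at most $K\ell^K$ internal nodes. Fix such a node, condition on its label $B$ of level $j$, and fix a tuple $T_{1:j}$. By Hoeffding's inequality, the average of the true values $V^S(\cdot;T_{1:j})$ over its children is within $\zeta$ of $Q^S(B;T_{1:j})$, except with probability $2\exp(-2\ell\zeta^2)$. Outside an event of probability at most (6), this holds for all nodes and all tuples at once. Assume that it does.

Averages and maxima do not increase uniform errors. Induction from the leaves gives $|\hat Q^S-Q^S|\le(K+1-j)\zeta$ at level $j$. Hence each chosen window satisfies
$$Q^S(B;T_{1:k})\ge V^S(B;T_{1:k-1})-2K\zeta.\tag{7}$$

Let $F_k=\sum_{B\in\mathcal P_k}|B|\,Q^{W^+}(B;T_{1:k})$, where each term uses the windows chosen for $B$ and its ancestors. Replacing every maximum in (4) by the choice of the given guide shows that
$$\sum_{B\in\mathcal P_1}|B|\,V^W(B)\ge\theta|U|.$$
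Since $Q^{W^+}\ge Q^W$, inequality (7) gives $F_1\ge(\theta-2K\zeta)|U|$. For $k\ge2$, (7) and (4) give
$$F_k\ge\sum_{B\in\mathcal P_k}|B|\,V^{W^+}(B;T_{1:k-1})-2K\zeta|U|=F_{k-1}-2K\zeta|U|.$$
Thus $F_K\ge(\theta-2K^2\zeta)|U|$. Finally, $F_K$ counts the rows that have a witness in all their chosen windows, and Sweep returns all these rows. □

### 3.3 Choosing the windows

**Definition 3.3 (Plan).** A *plan* specifies an integer $K\ge1$ and, for every depth $h$:

- depths $0\le h_1\le\dots\le h_K\le h_{K+1}=h$;
- families $\mathcal T_1,\dots,\mathcal T_K$ of windows on $\mathcal X$, with size bounds $w_1,\dots,w_K$;
- an integer $\mu\ge1$.

We require $\log(\mu\Pi)=O(h+1)$. The blocks of level $k$ are given by the cells of depth $h_k$.

The plan *fits* a game if, for every $h$, there are $\mu$ guides with the following property. For every $x\in\mathcal X$, one of these guides has a good reply to $x$ in $T_1(x)\cap\dots\cap T_K(x)$.

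For dimensions $(d_1,d_2)$, the *weight* of the plan at depth $h$ is
$$\Lambda_h=\mu^{2K+1}\Big(2^{h_1d_1+hd_2}+\sum_{k=1}^K2^{h_{k+1}d_1}w_k\Big).$$

**Lemma 3.4.** There is a sequence of plans $\pi_1,\pi_2,\dots$, depending only on $\mathcal X$ and $\mathcal Y$, such that for every $\eta>0$:

1. for each class $\mathcal G(d_1,d_2,\beta;m,A)$, some plan fits all its games and has $\Lambda_h=O(2^{h(E+2\eta)})$;
2. for each tame game with dimensions $(d_1,d_2)$, some plan fits it and has $\Lambda_h=O(2^{h(\max\{d_1,d_2\}+\eta)})$.

*Proof.* We describe three kinds of plans. Each plan is specified by finitely many integers and rationals, so together they can be enumerated.

Write $r=r_h$. For integers $q\ge0$ and $c\ge1$, let $\mathrm{Pol}(q,c)$ be the polynomial maps of degree at most $q$, between the spaces indicated below, with coefficients in $[-c,c]\cap(r/c)\mathbb Z$. There are $2^{O(h+1)}$ such maps.

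*Claim 1 when $d_2\le p(1-\beta)_+$.* Here $E=d_1+d_2$. Take $K=\mu=1$ and $h_1=h$, with the constant windows $T(x)=\{y\}$ for $y\in G_h$. To a cell with representative $x_B$, assign the representative $y$ of a cell containing a best response to $x_B$. Every $x$ in the cell of $x_B$ satisfies
$$f(x,y)\ge g(x_B)-r^\alpha\ge g(x)-2r^\alpha.$$
So this plan fits every game, and $\Lambda_h=O(2^{h(d_1+d_2)})$.

*Claim 1 when $d_2>p(1-\beta)_+$.* Here $\beta>0$, and $\lambda_0=(1-d_2/p)/\beta$ lies in $[0,1)$. For $\lambda\ge\lambda_0$ we have $p(1-\beta\lambda)_+\le d_2$, with equality at $\lambda_0$.

Choose rationals $\lambda_1,\dots,\lambda_{K+1}$ such that $\lambda_0\le\lambda_1\le\dots\le\lambda_{K+1}=1$, with consecutive gaps at most $\eta/n$. Choose rationals $\gamma_k\in[0,1]$ such that
$$0\le\min\{1,\beta\lambda_k\}-\gamma_k\le\eta/p.$$
Put $h_k=\lceil\lambda_kh\rceil$, $\mu=m$ and $q=\lceil\beta\rceil-1$. The family $\mathcal T_k$ consists of the windows
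$$T(x)=\{y\in G_h:\|y-P(x)\|\le c\,r^{\gamma_k}\},\qquad P:\mathbb R^n\to\mathbb R^p\text{ in }\mathrm{Pol}(q,c).$$
We can take $w_k=O(2^{hp(1-\gamma_k)})$.

On a cell of depth $h_k$, the branch $\phi_j$ differs from its Taylor polynomial at the representative by $O(2^{-\beta h_k})=O(r^{\gamma_k})$. This polynomial has bounded coefficients, and rounding them adds an error $O(r)$. The $j$-th guide assigns to the cell the window of the rounded polynomial.

If $\phi_j(x)$ is a best response, the representative of its depth-$h$ cell is a good reply at distance at most $r$ from it. This reply lies in all $K$ windows once $c$ is large enough in terms of $n,p,\beta,A$. So the plan fits.

By (1), the exponents in its weight satisfy
$$\lambda_1d_1+d_2\le\lambda_0d_1+d_2+\eta\le E+\eta,$$
$$\lambda_{k+1}d_1+p(1-\gamma_k)\le\lambda_kd_1+p(1-\beta\lambda_k)_++2\eta\le E+2\eta.$$

*Claim 2.* Fix an integer $q\ge3(n+p)/\eta$ and take the maps of Definition 2.4. Cut their domains into $O(r^{-(n+p)/q})$ cubes, small enough that the Taylor polynomial of degree $q-1$ at each center has error at most $r/8$. Rescale each small cube to $[0,1]^{n+p}$. The resulting polynomials have bounded coefficients. For a large constant $c$, rounding them into $\mathrm{Pol}(q,c)$ adds an error of at most $r/8$.

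Enlarging $c$ if needed, the graph of $f$ is therefore the union of the images of at most
$$\mu=\lceil c\,2^{h(n+p)/q}\rceil$$
maps $\Psi$ on $[0,1]^{n+p}$. Each is uniformly within $r/4$ of some $P=(P_x,P_y,P_f)\in\mathrm{Pol}(q,c)$ with values in $\mathbb R^n\times\mathbb R^p\times\mathbb R$.

Take $K=1$ and $h_1=0$, and define one window $T_P$ for every $P\in\mathrm{Pol}(q,c)$ as follows. Given $x$, choose a maximizer $u$ of $P_f$ on the compact set
$$\{u\in[0,1]^{n+p}:\|P_x(u)-x\|\le r/4\}.$$
Put $T_P(x)=\{y\}$, where $y\in G_h$ is nearest to $P_y(u)$. If the set is empty, put $T_P(x)=\emptyset$. These windows do not depend on $f$, and $w_1=1$. Our guides are the windows of the at most $\mu$ polynomials found above.

Given $x$, take a best response $y^*$. Some $\Psi$ and $u^*$ satisfy $\Psi(u^*)=(x,y^*,g(x))$. Let $P$ approximate this $\Psi$. The point $u^*$ is feasible above, so $u$ and $y$ exist. Write $\Psi(u)=(x',y',f(x',y'))$. Then $\|x-x'\|\le r/2$, and
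$$f(x',y')\ge P_f(u)-r/4\ge P_f(u^*)-r/4\ge g(x)-r/2.$$
Some point of $G_h$ is within $r$ of $y'$. Hence $\|y-P_y(u)\|\le5r/4$ and $\|y-y'\|\le3r/2$. By (2),
$$f(x,y)\ge g(x)-r/2-(3r/2)^\alpha\ge g(x)-2r^\alpha.$$
So the plan fits. Its weight is $\mu^3(2^{hd_2}+2^{hd_1})$, and $\mu^3=O(2^{h\eta})$. □

## 4 MIN-MAX OPTIMIZATION WITH SHARED SEARCHES

Let $H$ be the least integer with $7r_H^\alpha\le\epsilon$. Then $H\ge3$ and $2^H=O(\epsilon^{-1/\alpha})$. We first compare $v$ with a threshold, by discarding cells of $\mathcal X$ whose representatives have a witness.

> **Algorithm 3: Test$(t,\pi)$**
>
> 1. Let $U$ consist of the representative of the depth-0 cell of $\mathcal X$.
> 2. For $h=0,\dots,H$, use the data of $\pi$ at depth $h$ and $\ell=(8K^2\mu H)^2$:
>    - (a) Compute $U'=\mathrm{Sweep}(U,\ell)$.
>    - (b) If $|U'|\ge|U|/(4\mu)$, remove $U'$ from $U$. Return "above" if $U$ is now empty, and otherwise go back to (a).
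>    - (c) If $h<H$, replace $U$ by the representatives of the children of its depth-$h$ cells.
> 3. Draw $H$ independent uniform rows from $U$ and run Reply on each at depth $H$. Return a row with $W(x)=\emptyset$ if one is found, and "fail" otherwise.

The full algorithm bisects on $t$, and tries all plans with increasing budgets.

> **Algorithm 4: SharedDOO$(\epsilon)$**
>
> For phases $j=1,2,\dots$, and for each $i=1,\dots,j$, make the following attempt:
> 1. Evaluate $f$ at a point $(x_0,y_0)$. Set $a=f(x_0,y_0)-1$, $b=f(x_0,y_0)+1$ and $\hat x=x_0$.
> 2. While $b-a>r_H^\alpha$:
>    - Run Test$(t,\pi_i)$ with $t=(a+b)/2$. Stop it with result "fail" if it needs more than $2^j$ evaluations.
>    - If the result is "above", set $a=t$.
>    - Otherwise set $b=t$, and let $\hat x$ be the result, which is a row or "fail".
> 3. If $\hat x$ is a row, output $(\hat x,a)$ and stop.
>
> *Safeguard.* If the total cost reaches $2^{H(n+p)}$, evaluate $f$ on all pairs of depth-$H$ representatives. Let $\tilde v$ be the min-max of this matrix, attained in row $\hat x$. Output $(\hat x,\tilde v-r_H^\alpha)$ and stop.

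### 4.1 Complexity analysis

**Lemma 4.1.** If Test returns "above", then $v\ge t$. If it returns a row $x$, then $g(x)<t+6r_H^\alpha$.

Suppose moreover that the game has dimensions $(d_1,d_2)$, that $\pi$ fits it, and that $t\le v+r_H^\alpha$. If $H$ exceeds a constant depending on $\pi$, then with probability at least $1-2^{1-H}$, Test does not fail and its cost is
$$O\Big(H^{2K+3}\max_{h\le H}\Lambda_h\Big).\tag{8}$$

*Proof.* A cell is discarded only when its representative has a witness, and then $g\ge t$ throughout the cell. The answer "above" is given only when all of $\mathcal X$ has been discarded. The claim about a returned row is part of Lemma 3.1.

Each removal multiplies $|U|\le2^{nh}$ by at most $1-1/(4\mu)$. So there are $O(\mu H)$ sweeps at each depth. Apply Lemma 3.2 to each sweep, conditionally on the past, with $\zeta=1/(8K^2\mu)$ and with the best guide. Since $\ell\zeta^2=H^2$, the probabilities (6) sum to at most $\exp(O(H)-2H^2)$. This is at most $2^{-H}$ for large $H$. Assume that none of these exceptions occurs.

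Call a row *low* if $W(x)=\emptyset$. By Lemma 3.1 and the definition of fitting, every other row is served by one of the $\mu$ guides. If at least half of the rows of $U$ are not low, some guide serves at least $|U|/(2\mu)$ rows. Sweep then returns at least $|U|/(4\mu)$ rows. Consequently, Step (c) is reached only when more than half of $U$ is low.

Low rows satisfy $g(x)<v+7r_h^\alpha$ and lie in distinct depth-$h$ cells. By Remark 2.6, $|U|=O(2^{hd_1})$ when Step (c) is reached. A cell has at most $2^n$ children, so the same order bound holds at the start of each depth. Every row at depth $h$ lies in a cell that was present at the start of depth $h_k$. Therefore every sweep has
$$N_k=O(2^{h_kd_1})\qquad(1\le k\le K+1).$$

By Lemma 3.1 we can take $M=O(H2^{hd_2})$ in (5). Also $\ell^K=O((\mu H)^{2K})$. The sweeps at depth $h$ thus cost $O(H^{2K+2}\Lambda_h)$ in total. Step 3 costs $O(H^2\Lambda_H)$, and it misses the low rows with probability at most $2^{-H}$. Summing over the depths proves (8). □

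**Theorem 4.2 (Complexity upper bound).** SharedDOO is certified and uses only $\mathcal X,\mathcal Y,\alpha,\epsilon$ and evaluations of $f$. For every $\eta>0$:

1. On every game, its cost is always $O(\epsilon^{-(n+p)/\alpha})$.
2. Uniformly on $\mathcal G(d_1,d_2,\beta;m,A)$, its expected cost is $O(\epsilon^{-E/\alpha-\eta})$, with $E$ given by (1).
3. On every tame game with dimensions $(d_1,d_2)$, its expected cost is $O(\epsilon^{-\max\{d_1,d_2\}/\alpha-\eta})$.

The implied constant depends on $\eta$ and the class in part 2, and on $\eta$ and the game in part 3.

*Proof.* By (2), $f$ differs from $f(x_0,y_0)$ by at most 1. Together with Lemma 4.1, this gives two invariants of the bisection. We always have $a\le v$, and whenever $\hat x$ is a row we have $g(\hat x)\le b+6r_H^\alpha$. An output in Step 3 therefore satisfies
$$a\le v\le g(\hat x)\le a+7r_H^\alpha\le a+\epsilon.$$
For the safeguard, (2) gives $\tilde v-r_H^\alpha\le v$ and $g(\hat x)\le\tilde v+r_H^\alpha$. So the algorithm is certified. Its cost never exceeds $2\cdot2^{H(n+p)}$. This proves part 1, and also parts 2 and 3 for bounded $H$.

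Now let $H$ be large, and let $\pi_i$ be the plan given by Lemma 3.4. Let $j_0\ge i$ be the least integer for which $2^{j_0}$ is at least the bound (8). Consider the attempt with $\pi_i$ in a phase $j\ge j_0$. It makes at most $H+1$ tests. With conditional probability at least
$$1-(H+1)2^{1-H}\ge3/4,$$
none of its tests with $t\le v+r_H^\alpha$ fails.

On this event the attempt produces an output. Indeed, its final endpoint satisfies $b\le a+r_H^\alpha\le v+r_H^\alpha$. Either $b$ was never changed and $\hat x=x_0$, or $b$ was last set by a test that did not fail and hence returned a row. Failures at larger thresholds do no harm.

Phase $j$ costs $O(Hj2^j)$, and the safeguard at most doubles the cost. The expected cost is therefore
$$O\Big(H\sum_{j\ge1}j2^j\min\{1,4^{j_0-j}\}\Big)=O(Hj_02^{j_0}).$$
By Lemma 3.4, this is $H^{O(1)}2^{H(e+2\eta)}$, where $e=E$ in part 2 and $e=\max\{d_1,d_2\}$ in part 3. Since $2^H=O(\epsilon^{-1/\alpha})$ and $\eta$ is arbitrary, both claims follow. □

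### 4.2 Games with dependent feasible sets

Theorem 4.4 of [6] proves finite-time convergence when the follower is restricted to a compact convex set that varies in a Lipschitz way. Exact penalization [4] lets us drop convexity and obtain a rate.

**Corollary 4.3.** Let $f$ satisfy (2). Let $F(x)\subset\mathcal Y$ be known nonempty compact sets, with $F$ $\tau$-Lipschitz for the Hausdorff distance. Then $\min_x\max_{y\in F(x)}f(x,y)$ can be solved to certified accuracy $\epsilon$ at cost $O(\epsilon^{-(n+p)/\alpha})$. If $f$ and the graph of $F$ are definable in one o-minimal expansion of the real field, the expected cost is $O(\epsilon^{-\max\{n,p\}/\alpha-\eta})$ for every $\eta>0$.

*Proof.* The function $\tilde f(x,y)=f(x,y)-\operatorname{dist}(y,F(x))^\alpha$ is α-Hölder with constant $1+(1+\tau)^\alpha$. It equals $f$ when $y\in F(x)$. If $y'\in F(x)$ is nearest to $y$, then (2) gives $\tilde f(x,y)\le f(x,y')$. Hence
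$$\max_{y\in\mathcal Y}\tilde f(x,y)=\max_{y\in F(x)}f(x,y).$$
Moreover, $\tilde f$ is definable whenever $f$ and $F$ are. Rescale it and apply Theorem 4.2 and Example 2.5. □

## 5 LOWER BOUNDS

### 5.1 Optimality of the exponent

The next theorem applies even to algorithms that know the class and need only be correct on it.

**Theorem 5.1 (Complexity lower bound).** Let $\mathcal X=[0,1]^n$ and $\mathcal Y=[0,1]^p$. For all $d_1\in[0,n]$, $d_2\in[0,p]$ and $\beta\ge0$, there is an $A$ such that the following hold for all small $\epsilon$.

1. Suppose that a randomized algorithm returns $\hat x$ with $g(\hat x)\le v+\epsilon$, with probability at least $2/3$, on every game of $\mathcal G(d_1,d_2,\beta;1,A)$. Then its worst-case expected cost on this class is $\Omega(\epsilon^{-E/\alpha})$.
2. Suppose that a deterministic algorithm returns such an $\hat x$ on every game of $\mathcal G(d_1,d_2,\beta;m,A)$. Then its worst-case cost on this class is $\Omega(\epsilon^{-((1-1/m)d_1+d_2)/\alpha})$.

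*Proof.* Let $s=(20\epsilon)^{1/\alpha}$. The construction has two parameters, $L\in[4s,1]$ and $R\in(0,s^{1-d_2/p}]$.

*The rows.* Let $k=\lfloor\log_2(1/L)\rfloor$ and $\delta=d_1/n$. Allow the binary position $i\in\{1,\dots,k\}$ if $\lfloor i\delta\rfloor>\lfloor(i-1)\delta\rfloor$. Let $Z_0$ consist of the number 1 and all sums of distinct powers $2^{-i}$ with $i$ allowed, including the empty sum.

The set $Z_0$ has $2^{\lfloor k\delta\rfloor}+1$ points, at mutual distances at least $L$. For every $i\ge0$, it is covered by at most $2^{i\delta}+1$ intervals of length $2^{-i}$. Thus $Z=Z_0^n=\{z_1,\dots,z_J\}$ is $L$-separated and satisfies
$$J\ge2,\qquad J=\Omega(L^{-d_1}),\qquad\mathcal N(Z,r)=O(r^{-d_1})\quad(0<r\le1).$$

*The columns.* Let $\mathcal R=[0,R]^p$, and let $u_1,\dots,u_I$ be the points of $\mathcal R\cap(2s\mathbb Z)^p$. Then
$$\max\{1,(R/(2s))^p\}\le I=O(s^{-d_2}).$$

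*The games.* Choose nonempty sets $S_1,\dots,S_J\subset\{1,\dots,I\}$ and an index $j^*$. Put $\kappa_{j^*}=1/2$, and $\kappa_j=1$ for $j\neq j^*$. With $D(x)=\operatorname{dist}(x,Z)$, define
$$5f(x,y)=2D(x)^\alpha-\operatorname{dist}(y,\mathcal R)^\alpha+\max_{j,\ i\in S_j}\big(\kappa_js^\alpha-\|x-z_j\|^\alpha-\|y-u_i\|^\alpha\big)_+.\tag{9}$$
The three terms have Hölder constants at most 2, 1 and 2, so (2) holds. The bump indexed by $(j,i)$ vanishes outside the *box* $\{\|x-z_j\|<s,\ \|y-u_i\|<s\}$. These boxes are disjoint.

Let $\omega(x)=\max_j(\kappa_js^\alpha-\|x-z_j\|^\alpha)_+$. Then
$$5g(x)=2D(x)^\alpha+\omega(x),\qquad\omega(x)\ge s^\alpha/2-D(x)^\alpha.$$
It follows that $v=g(z_{j^*})=s^\alpha/10$ and $5(g(x)-v)\ge D(x)^\alpha$. If $\|x-z_{j^*}\|\ge s$, then $g(x)\ge s^\alpha/5>v+\epsilon$. So an $\epsilon$-optimal strategy identifies $j^*$.

If $\|x-z_j\|<s$, every $u_i$ with $i\in S_j$ is a best response. If $D(x)\ge s$, every point of $\mathcal R$ is a best response.

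*The dimensions.* Let $x\in\mathcal X(r)$. Then $D(x)^\alpha\le5r^\alpha$, so $\mathcal N(\mathcal X(r),r)=O(r^{-d_1})$. For $\mathcal Y(x,r)$ there are two cases.

- Suppose that $20r^\alpha\ge s^\alpha$. Each $y\in\mathcal Y(x,r)$ satisfies $\operatorname{dist}(y,\mathcal R)^\alpha\le5r^\alpha$. Since $R=O(r^{1-d_2/p})$, the set is covered by $O((1+R/r)^p)=O(r^{-d_2})$ balls.
- Suppose that $20r^\alpha<s^\alpha$. Then $\omega(x)>5r^\alpha$. At any $y\in\mathcal Y(x,r)$, the last term of (9) is at least $\omega(x)-5r^\alpha>0$. Hence $\|y-u_i\|^\alpha\le5r^\alpha$ for some $i$, and $O(I)=O(r^{-d_2})$ balls suffice.

All the games (9) therefore have dimensions $(d_1,d_2)$ with a common constant.

*Part 1.* Let $\lambda$ attain the maximum in (1), and take
$$L=\max\{s^\lambda,4s\},\qquad R=\min\{s^{\beta\lambda},s^{1-d_2/p}\}.$$
Then $JI=\Omega(s^{-E})$ and $R\le L^\beta$. Take singletons $S_j=\{\sigma(j)\}$.

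Fix a smooth function $\psi:\mathbb R^n\to[0,1]$ that equals 1 on $\{\|x\|\le1/4\}$ and has support in $\{\|x\|<1/2\}$. The map
$$\phi(x)=\sum_j\psi\big((x-z_j)/L\big)\,u_{\sigma(j)}$$
takes values in $\mathcal R$ and equals $u_{\sigma(j)}$ within distance $s$ of $z_j$. So it is a best response everywhere.

For $\beta>0$, put $q=\lceil\beta\rceil-1$. The derivatives of $\phi$ of order $i\le q+1$ are $O(L^{\beta-i})$. Those of order at most $q$ are thus bounded, and those of order $q$ have increments
$$O\big(\min\{L^{\beta-q},L^{\beta-q-1}\|x-x'\|\}\big)=O(\|x-x'\|^{\beta-q}).$$
For $\beta=0$, only boundedness is needed. So these games lie in the class for a suitable $A$.

Draw $j^*$ and all the $\sigma(j)$ independently and uniformly. Let $N$ be the algorithm's worst-case expected cost, and stop it after $\lfloor12N\rfloor$ evaluations. By Markov's inequality, it still succeeds with probability at least $7/12$.

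Compare this with its run, using the same random choices, on the function $f_0$ obtained by setting every $\kappa_j=1$. Say that row $j$ is *hit* if the run on $f_0$ queries the box $(j,\sigma(j))$. This run is independent of $j^*$, and the two runs agree unless $j^*$ is hit. Hence
$$\frac7{12}\le\frac{1+\mathbb E[\text{number of rows hit}]}{J}.$$

Reveal, after each query, whether it was a hit. This information determines the value of $f_0$ there. In a row not yet hit, $\sigma(j)$ is conditionally uniform among the boxes not yet queried. While fewer than $I/2$ boxes of that row have been queried, a query hits it with probability at most $2/I$. At most $24N/I$ rows ever have $I/2$ or more boxes queried.

The expected number of rows hit is therefore at most $48N/I$. Since $J\ge2$, we obtain $N\ge JI/576=\Omega(\epsilon^{-E/\alpha})$.

*Part 2.* Take $L=4s$, $R=s^{1-d_2/p}$ and $\nu=\lfloor IJ^{-1/m}/2\rfloor$. Suppose that the algorithm always uses fewer than $(J-1)(\nu+1)$ evaluations on the class. Simulate it up to this bound against the following adversary. In each row, the first $\nu$ distinct boxes queried are declared empty. Every other box receives a bump with $\kappa_j=1$.

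At the end, at least two rows have had no bump queried. Let $S_j$ contain all indices not declared empty in row $j$. Either of these two rows can be $j^*$. This gives two games that agree with all the answers and have disjoint sets of $\epsilon$-optimal strategies.

Draw $m$ independent uniform indices from $\{1,\dots,I\}$. They all miss a given $S_j$ with probability at most $(\nu/I)^m<1/J$. So some $m$ indices meet every $S_j$. The corresponding constant maps $x\mapsto u_i$ are branches for both games, whatever $\beta$ is.

Both games thus belong to the class, and the algorithm gives the same output on them. This is a contradiction. Its worst-case cost is at least
$$(J-1)(\nu+1)\ge J^{1-1/m}I/4=\Omega\big(s^{-(1-1/m)d_1-d_2}\big).\qquad\square$$

### 5.2 Lower bounds for a fixed game

Part 3 of Theorem 4.2 concerns a fixed game, so we also give a lower bound for each individual game. It adapts the perturbation argument of [1].

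**Proposition 5.2.** Let $f$ be α-Hölder with constant $1/2$, and put $r=\epsilon^{1/\alpha}$. Every run on $f$ of a certified algorithm, even one designed for $f$, has cost
$$\Omega\Big(\mathcal N(\mathcal X(r),r)+\min_{x\in\mathcal X(r)}\mathcal N(\mathcal Y(x,r),r)\Big).$$

*Proof.* Let $(\hat x,a)$ be the output, so that $a\ge v-\epsilon$ and $\hat x\in\mathcal X(r)$. Put $s=(6\epsilon)^{1/\alpha}$.

Suppose that some $z\in\mathcal X(r)$ is farther than $s$ from the $x$-coordinate of every query. The game $f-\frac12(s^\alpha-\|x-z\|^\alpha)_+$ produces the same run. Its value is at most $v-2\epsilon<a$, contradicting certification.

Suppose next that some $u\in\mathcal Y(\hat x,r)$ is farther than $s$ from the $y$-coordinate of every query. The game $f+\frac12(s^\alpha-\|y-u\|^\alpha)_+$ produces the same run. Its payoff at $(\hat x,u)$ is at least $g(\hat x)+2\epsilon>a+\epsilon$, again a contradiction.

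The queries therefore give covers of $\mathcal X(r)$ and $\mathcal Y(\hat x,r)$ by balls of radius $s$. Each such ball is covered by $O(1)$ balls of radius $r$. □

**Example 5.3.** On the unit cubes, let
$$f(x,y)=c\big(\|x\|^{\alpha n/(n-d_1)}-\|y\|^{\alpha p/(p-d_2)}\big),$$
where $c>0$ is small and a term is omitted if its exponent has denominator zero. This game is tame. The sets $\mathcal X(r)$ and $\mathcal Y(x,r)$ are cubes with sides of order $r^{1-d_1/n}$ and $r^{1-d_2/p}$, so it has dimensions $(d_1,d_2)$. Proposition 5.2 gives the lower bound $\Omega(\epsilon^{-\max\{d_1,d_2\}/\alpha})$. Hence the exponent in part 3 of Theorem 4.2 is optimal for every pair $(d_1,d_2)$.

## 6 DISCUSSION

Formula (1) can be read as follows. At resolution $r=\epsilon^{1/\alpha}$, there can be $r^{-\lambda d_1}$ near-optimal rows at mutual distance $r^\lambda$. Their best responses can vary independently within a radius $r^{\beta\lambda}$. Each must then be searched for among $r^{-\min\{d_2,\,p(1-\beta\lambda)_+\}}$ candidates. Theorem 4.2 shows that the worst such scale determines the exponent. That scale can be intermediate: for $n=p=2$ and $d_1=d_2=\beta=1$, the maximum is $E=3/2$, attained at $\lambda=1/2$.

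We have $E<d_1+d_2$ exactly when $d_1>0$ and $d_2>p(1-\beta)_+$. Throughout this range, part 2 of Theorem 5.1 shows that randomization improves the exponent once $m$ is large. No such gain is possible in single-level certified optimization [15].

The results have three limitations. First, they count payoff evaluations only. Maximizing over windows can take much more arithmetic than BiDOO, and the constants are large. Second, the upper and lower bounds differ by the factor $\epsilon^{-\eta}$. Third, $d_2$ describes the hardest near-optimal row, whereas Proposition 5.2 involves the easiest. For a fixed tame game in which these differ, we do not claim that SharedDOO matches an algorithm designed for that game.

## 7 CONCLUSION

We determined the optimal evaluation exponent of global α-Hölder min-max computation in terms of the two near-optimality dimensions and the smoothness of best responses. One certified algorithm attains it, up to an arbitrarily small loss, without knowing these parameters. The BiDOO bound is the least regular case. For every tame game, $n+p$ can be replaced by $\max\{n,p\}$ or less.
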